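# From the Near-Critical Hard-Core Model to #SAT at the Scale $n\delta^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is Glauber dynamics the fastest way to cross a computational phase transition? Consider the hard-core model on $n$-vertex graphs of fixed maximum degree, at small relative distance $\delta$ above the uniqueness threshold. Ju, Liu and Yin showed that the worst-case mixing time is $\exp\{\Theta(n\delta^2)\}$ up to polynomial factors. They also embedded SAT instances of length about $n\delta^2$ in the model.

We give a reduction in the opposite direction. For every fixed degree and every $0<\varepsilon\le1/2$, sampling and approximate counting reduce, in randomized time $e^{\varepsilon n\delta^2}\operatorname{poly}(n,K_\varepsilon)$, to #3SAT on formulas of size at most $K_\varepsilon(1+n\delta^2)$. Here $K_\varepsilon=\exp(\operatorname{poly}(1/\varepsilon))$. The formula size has no logarithmic dependence on $n$ or $1/\delta$.

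Given the subexponential #3SAT bound of recent preprints, both tasks can therefore be solved in time
$$\exp\{O(x/(\log\log x)^{c})\}\operatorname{poly}(n),\qquad x=16+n\delta^2,$$
for some $c>0$ depending on the degree. Under that bound, the Glauber exponent is not optimal, and the polynomial-time window is strictly wider than the rapid-mixing window.

## 1. Introduction

When a local algorithm slows down at a phase transition, how much of the slowdown belongs to the problem itself? We study this question for the hard-core model. For a graph $G=(V,E)$ and a fugacity $\lambda>0$, the model gives each independent set $I$ probability
$$\mu_{G,\lambda}(I)=\frac{\lambda^{|I|}}{Z_G(\lambda)},\qquad Z_G(\lambda)=\sum_{I}\lambda^{|I|}.$$
At maximum degree $d\ge3$, the tree-uniqueness threshold is $\lambda_c=(d-1)^{d-1}/(d-2)^d$. Sampling and approximate counting take polynomial time below the threshold [Wei] and at it [CCYZ]. They are NP-hard at each fixed fugacity above it [Sly, SS, GSV16].

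Ju, Liu and Yin [JLY] studied $\lambda=(1+\delta)\lambda_c$ with $\delta$ depending on $n$. At fixed degree and small $\delta$, they proved that Glauber dynamics has worst-case mixing time $\exp\{\Theta(n\delta^2)\}n^{\Theta(1)}$. It thus mixes rapidly exactly when $\delta=O(\sqrt{\log n/n})$. They also proved that, along suitable sequences of distances, a power saving in the exponent gives a power saving for SAT. They left open the optimal running time and the polynomial-time boundary for general algorithms.

Their reduction says that the model can hold a SAT instance of length about $n\delta^2$. It does not say that a better SAT algorithm helps. The direct encoding of the model has size $\Theta(n)$, so the recent subexponential counting algorithms solve it in time $2^{O(n/\sqrt{\log n})}$. This bound is worse than that of Glauber dynamics whenever $\delta\ll(\log n)^{-1/4}$. At $\delta=n^{-1/3}$, for example, one would have to compress an arbitrary graph on $n$ vertices into formulas of size $O(n^{1/3})$.

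We give such a compression.

### 1.1. Main results

Throughout, $d\ge3$ is fixed. Constants and the degrees of polynomials may depend on $d$ only. Running times omit a polynomial in the encoding length of the numerical inputs. The *size* of a 3-CNF formula is its number of variables plus its number of clauses.

**Problem 1.1 (Hard-core sampling and counting).** The input is an $n$-vertex graph $G$ of maximum degree at most $d$, and rationals $0\le\delta\le1$ and $0<\xi<1/4$. Put $\lambda=(1+\delta)\lambda_c$. The sampling task asks for a sample within total variation distance $\xi$ of $\mu_{G,\lambda}$. The counting task asks for $Z_G(\lambda)$ to relative error $\xi$, with probability at least $3/4$.

**A reduction to #SAT.**

**Theorem 1.2 (Compression to size $n\delta^2$).** There is a constant $C=C(d)$ with the following property. Given $0<\varepsilon\le1/2$, put $K_\varepsilon=\exp(\varepsilon^{-C})$. Each task in Problem 1.1 has a randomized algorithm with a #3SAT oracle that runs in time
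$$e^{\varepsilon n\delta^2}\operatorname{poly}(n,K_\varepsilon,1/\xi)$$
and queries only formulas of size at most $K_\varepsilon(1+n\delta^2)$.

This theorem is unconditional. It is a subexponential reduction family in the sense of [IPZ], with parameter $n\delta^2$.

**Algorithms faster than Glauber dynamics.** The consequences below use one external input.

> **(SAT)** The satisfying assignments of a 3-CNF formula of size $N$ can be counted in time $2^{O(N/\sqrt{\log N})}$.

This bound is given in the preprints [OAI, Theorem 1.1] and [Cla, Theorem 1]. It also follows from [Gas, Theorem 27].

**Theorem 1.3 (A smaller exponent).** Assume (SAT). There is $c=c(d)>0$ such that both tasks in Problem 1.1 have randomized algorithms with running time
$$\exp\left\{O\!\left(\frac{x}{(\log\log x)^{c}}\right)\right\}\operatorname{poly}(n,1/\xi),\qquad x=16+n\delta^2 .$$

**Corollary 1.4 (The two windows differ).** Assume (SAT), fix $\xi$, and let $\delta_n\to0$ satisfy $n\delta_n^2/\log n\to\infty$. Let $T_n$ be the worst-case Glauber mixing time at distance $\delta_n$, which is superpolynomial. Then both tasks can be solved in randomized time $T_n^{o(1)}$. They can be solved in randomized polynomial time if
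$$\delta_n=O\!\left(\sqrt{\frac{\log n\,(\log\log\log n)^{c}}{n}}\right).$$

**Remark 1.5 (Scope).** Some subexponential algorithm for constraint satisfaction is necessary here. By [JLY, Proposition 6.5], Theorem 1.3 itself yields a randomized $2^{o(m)}$ algorithm for constant-gap MAX-CUT on $m$-vertex cubic graphs.

Because $K_\varepsilon$ is exponential in $1/\varepsilon$, Theorem 1.2 does not turn a power saving for #SAT into a power saving for the hard-core model. That converse remains open.

### 1.2. Related work

**Near-critical algorithms.** The closest work is [JLY]. Near-critical hardness for dense Ising models appears in [GSV26]. On bipartite graphs, Liu and Yin approximate the number of independent sets in time $\exp(\widetilde O(n^{1/3}))$ [LY]. Our results concern all graphs of bounded degree.

**Tree recursions and localization.** We use Weitz's tree [Wei] with the square-root weights of [LLY]. The scalar inequality behind Lemma 4.1 comes from [JLY, Section 5.3], as does the cancellation for a uniform field in Lemma 4.2. Revealing occupied vertices at random times is the localization process behind field dynamics [CFYZ, CE]. Lemma 3.1 follows the argument of [CCYZ]. What we add is to stop this process separately in each block, and to compare two fugacities by changing the speed of each block's clock.

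**Reducing the dimension.** Ising models with a few large interaction eigenvalues can be sampled by searching a low-dimensional space [KLR]. Heat kernels relate large eigenvalues to clusters in [ABS]. Self-intersections of non-backtracking walks are studied in [BGJ+, Doz], and [BGJ+] applies them to critical influence bounds. We need an averaged statement of this kind, which we prove directly.

A small number of variables is not enough for Theorem 1.2. Their interaction must also have a circuit of linear size.

**Sampling techniques.** We obtain that circuit by nested Monte Carlo evaluation, as in sparse-sampling planning [KMN] and Picard schemes for semilinear equations [EHJK]. We then subsample its terms, in the spirit of algorithms for dense constraint problems [AKK]. The passage from coarse to accurate counting is due to Sinclair and Jerrum [SJ].

## 2. Proof outline

We deduce the main results from two propositions and a standard lemma. Until Section 2.3, and throughout Sections 3–6, we assume
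$$0<\varepsilon\le\varepsilon_0,\qquad 0<\delta\le1/\Gamma,\qquad r:=n\delta^2\ge1/\varepsilon,\qquad \lambda_c\le\lambda\le\lambda_ce^{\delta},\tag{2.1}$$
where $\Gamma=\exp(\varepsilon^{-C_0})$. Here $C_0$ is sufficiently large and $\varepsilon_0$ is sufficiently small in terms of $d$. The unnamed constants $c,C$ do not depend on these two choices. Set
$$\lambda_0=\lambda e^{-2\delta},\quad \theta=\varepsilon^3,\quad \ell=\lceil\theta^9/\delta\rceil,\quad b=\lfloor\theta^5\ell^2\rfloor,\quad k=\lceil16\delta b\rceil,\quad M=\theta^{-24}.$$
The fugacity $\lambda_0$ is subcritical, so sampling and counting at $\lambda_0$ take polynomial time.

### 2.1. An observation that carries little information

Partition $V$ into blocks $V_1,\dots,V_m$ with sizes in $[b,2b]$. Then
$$m\le 2\theta^{-23}r=2\theta Mr,\qquad km\le17\delta n .$$
We identify a vector indexed by blocks with the corresponding block-constant function on $V$.

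For $a\in\{\lambda,\lambda_0\}$, the *observation at fugacity $a$* is generated as follows.

1. Draw $X\sim\mu_{G,a}$, and give each vertex of $X$ an independent exponential clock of rate one.
2. Let $T_\alpha$ be the time of the $k$-th ring in $V_\alpha$. Let $S$ consist of the first $k$ vertices to ring in each block.
3. Tile $\mathbb R^m$ by a uniformly shifted grid of cubes of side $M\delta^{3/2}$. Output $O=(S,Q)$, where $Q$ is the cube containing $T$.

If some block contains fewer than $k$ vertices of $X$, output a failure symbol instead. Call $(S,Q)$ *regular* if $Q$ meets $[4\delta,C_1\delta]^m$, where $C_1=C_1(d)$ comes from Lemma 5.3.

Summing over $X\supseteq S$ shows that $(S,T)$ has density $a^{km}w_a(S,t)/Z_G(a)$, where
$$w_a(S,t)=Z_{G-N[S]}(ae^{-t})\prod_{\alpha=1}^m ke^{-t_\alpha}(1-e^{-t_\alpha})^{k-1}.$$
Here $N[S]$ is the closed neighborhood of $S$. Put $I_a(O)=\int_{Q\cap(0,\infty)^m}w_a(S,t)\,dt$. The likelihood ratio of the observation at $\lambda$ to the observation at $\lambda_0$ is
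$$\rho(O)=\frac{Z_G(\lambda_0)}{Z_G(\lambda)}\;e^{2\delta km}\;\frac{I_\lambda(O)}{I_{\lambda_0}(O)}.\tag{2.2}$$

For well-chosen blocks, a change of fugacity affects mainly the speed at which each block rings. It has little effect on which vertices ring. The observation hides the speeds, so $\rho(O)$ is often not too small.

**Proposition 2.1 (Overlap of observations).** A randomized algorithm running in time $\operatorname{poly}(n,\Gamma)$ finds a partition with block sizes in $[b,2b]$ that, with probability at least $0.99$, satisfies
$$\Pr_{\lambda_0}\bigl[O\text{ is regular and }\rho(O)\ge e^{-C\varepsilon r}\bigr]\ge e^{-C\varepsilon r}.$$

### 2.2. Evaluating the block integral

For a regular observation, both integrands in (2.2) are subcritical partition functions in a weak external field. We approximate their logarithms by sums of $O_\varepsilon(r)$ terms, each reading $O_\varepsilon(1)$ block variables.

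**Proposition 2.2 (Block integrals from #SAT).** Given a regular $O$ and $a\in\{\lambda,\lambda_0\}$, one can estimate $\log I_a(O)$ within $C\varepsilon r$, with probability at least $0.9$. This takes time $\operatorname{poly}(n,\Gamma)$ and #3SAT queries of size at most $\Gamma r$.

Such coarse estimates suffice, by the following form of the theorem of Sinclair and Jerrum [SJ]. Appendix A.2 contains a proof.

**Lemma 2.3 (Boosting).** Suppose that, for every induced subgraph $G'$ of $G$, a procedure estimates $Z_{G'}(\lambda)$ within a factor $K\ge2$ with probability at least $2/3$. Then both tasks in Problem 1.1 can be solved with $\operatorname{poly}(n,K,1/\xi)$ calls and additional work.

### 2.3. Deduction of the main results

*Proof of Theorem 1.2.* We may assume $\varepsilon\le\varepsilon_0$. Write $\delta_*$ for the input distance and put $\delta=\max\{\delta_*,(\varepsilon n)^{-1/2}\}$. Then
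$$1/\varepsilon\le r\le n\delta_*^2+1/\varepsilon .$$
We show how to estimate $Z_G(\lambda)$ within a factor $e^{C\varepsilon r}$. The procedure also applies to induced subgraphs, after padding them to $n$ vertices with isolated vertices.

If $\delta>1/\Gamma$, then $n\le\Gamma^2r$. The independent sets of each cardinality are counted by a formula of size $O(n)$, made of the edge constraints and a linear-size adder. This gives $Z_G(\lambda)$ exactly.

Otherwise (2.1) holds. Construct the partition of Proposition 2.1. With its constant $C$, draw $n_0=\lceil100e^{C\varepsilon r}\rceil$ independent observations at $\lambda_0$. With probability at least $0.98$, some regular observation has $\rho\ge e^{-C\varepsilon r}$. Since $\mathbb E_{\lambda_0}\rho\le1$, all observations have $\rho\le100n_0$ with probability at least $0.99$. On these events, (2.2) gives
$$Z_G(\lambda_0)\,e^{2\delta km}\max_{O\text{ regular}}\frac{I_\lambda(O)}{I_{\lambda_0}(O)}=Z_G(\lambda)\,e^{O(\varepsilon r)}.$$
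Evaluate the integrals by Proposition 2.2, taking medians to reduce the failure probability. Lemma 3.1 supplies $Z_G(\lambda_0)$ and the samples, with negligible additional error.

In both cases Lemma 2.3 applies with $K=e^{C\varepsilon r}$. The total time is $e^{C\varepsilon r}\operatorname{poly}(n,\Gamma,1/\xi)$, and the queries have size at most $C\Gamma^2r$. Dividing $\varepsilon$ by a constant completes the proof. ∎

*Proof of Theorem 1.3 and Corollary 1.4.* For bounded $x$, take $\varepsilon=1/2$. For large $x$, choose $\varepsilon=\Theta((\log\log x)^{-1/C})$ so that $K_\varepsilon\le(\log x)^{1/4}$. By (SAT), each query costs $2^{O(x/(\log x)^{1/4})}$. This proves the theorem with $c=1/C$.

For the corollary, [JLY, Theorem 1.4] gives $\log T_n=\Omega(n\delta_n^2)$. The logarithm of our running time is $o(n\delta_n^2)+O(\log n)$. In the last range stated, it is $O(\log n)$. ∎

**Organization of the remaining proofs.** Section 4 shows that changes in marginals vary slowly along non-backtracking walks. Section 5 uses this to construct the blocks and prove Proposition 2.1. Section 6 proves Proposition 2.2.

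## 3. Preliminaries

**Models.** A *model* $(H,\mathbf a)$ consists of an induced subgraph $H$ of $G$ and vertex fugacities $a_u\in[1/(4d),2\lambda_c]$. It has *slack* $s\in(0,1]$ if every $a_u\le\lambda_ce^{-s}$.

Write $p$ for its vector of occupation probabilities and $\Sigma$ for its covariance matrix, both extended by zero outside $H$. For $u\in H$ we have $c\le p_u\le1-c$. Under the change $a_u\mapsto a_ue^{\tau g_u}$, the derivative of $p$ at $\tau=0$ is $\Sigma g$.

**Lemma 3.1 (Subcritical computations).** Suppose $\lambda_c/2\le a_u\le\lambda_ce^{-\delta}$ for all $u$. One can sample within total variation distance $\eta$ in time $\operatorname{poly}(n,1/\delta,\log(1/\eta))$. One can estimate the marginals and $\log Z_H(\mathbf a)$ within $\eta$, with probability at least $0.999$, in time $\operatorname{poly}(n,1/\delta,1/\eta)$.

The proof is in Appendix A.1. Note that $1/\delta\le\sqrt n$ by (2.1). Elementary real functions and their one-dimensional integrals are evaluated to sufficient precision without further comment.

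**Weitz's tree.** A node is a graph $H'$ together with a vertex $u\in H'$, called its *label*. If $u_1,\dots,u_j$ are the neighbors of $u$ in $H'$, the children of this node are $(H'-\{u,u_1,\dots,u_{i-1}\},\,u_i)$ for $i\le j$. Let $x_\nu$ be the occupation probability of the label in the graph of the node $\nu$. Then [Wei]
$$\frac{x_\nu}{1-x_\nu}=a_\nu\prod_{i\text{ child of }\nu}(1-x_i).\tag{3.1}$$
The tree rooted at $(H,v)$ is finite, and the labels along a downward path are distinct. A nonroot node has at most $D:=d-1$ children. We also use (3.1) with fugacities that depend on the node and not only on its label.

**Non-backtracking walks.** Regard $G$ as an induced subgraph of a simple $d$-regular graph $\widehat G$ with $\hat n\le2^dn$ vertices. To obtain $\widehat G$, repeatedly double the graph and join the two copies of each vertex of degree less than $d$.

Let $P_j(u,w)$ be the probability that a uniform non-backtracking walk in $\widehat G$, started at $u$, is at $w$ after $j$ steps. The matrix $P_j$ is symmetric. If the start is uniform, every subpath of the walk is a uniform non-backtracking path, in either direction.

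**Revealing occupied vertices.** Draw $X$ from $(H,\mathbf a)$, give its vertices exponential clocks, and let $S_\tau$ be the set that has rung by time $\tau$. Given the past, $X\setminus S_\tau$ follows the model $(H-N[S_\tau],\mathbf ae^{-\tau})$. Each vertex $w$ therefore rings at a rate equal to its marginal in this residual model.

In any model, conditioning on $w\in X$ changes the mean of $X$ by
$$\Sigma_{\cdot w}/p_w.\tag{3.2}$$

## 4. Response near criticality

### 4.1. A killed walk on the tree

For a nonroot node $\nu$ and a child $i$, put
$$A(\nu,i)=\sqrt{x_\nu x_i},\qquad \kappa_\nu=1-\sum_iA(\nu,i).$$
We regard $A$ as an operator on functions of nonroot nodes. The next lemma shows that $A$ is the kernel of a downward walk that is killed at $\nu$ with probability $\kappa_\nu$. The killing probability controls every deviation from the critical fixed point $1/D$.

**Lemma 4.1.** At slack $s$, each nonroot node $\nu$ satisfies $D\sum_iA(\nu,i)^2\le1$ and $\kappa_\nu\ge cs$. Moreover,
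$$|x_\nu-1/D|,\qquad \Bigl|1-\sum_ix_i\Bigr|,\qquad \max_i|x_i-1/D|$$
are all at most $C\sqrt{\kappa_\nu}$.

*Proof.* Pad the list of children to length $D$ with entries $x_i=0$. Put $\sigma=\sum_ix_i$ and
$$h(\sigma)=\frac{D\lambda_c(1-\sigma/D)^D}{1+\lambda_c(1-\sigma/D)^D}.$$
The function $h$ is decreasing, $h(1)=1$, and $(\log h+\sigma)'=(h-\sigma)/(D-\sigma)$. Hence $h(\sigma)\le e^{1-\sigma}$.

By (3.1), the AM–GM inequality and $\lambda_c\le4$, we have $Dx_\nu\le e^{-s/5}h(\sigma)$. Therefore
$$\Xi:=D\sum_iA(\nu,i)^2=Dx_\nu\sigma\le e^{-s/5}\sigma e^{1-\sigma}\le1-cs-c(\sigma-1)^2.$$
Expanding the square gives
$$2\kappa_\nu=(1-\Xi)+\frac1D\sum_{i=1}^D\bigl(DA(\nu,i)-1\bigr)^2.$$
Thus $\kappa_\nu\ge cs$, and each of $\sigma$, $Dx_\nu\sigma$ and $D^2x_\nu x_i$ equals $1+O(\sqrt{\kappa_\nu})$. The remaining claims follow. ∎

Telescoping on the finite tree and Cauchy–Schwarz give
$$\sum_{j\ge0}A^j\kappa=1,\qquad A^j1\le e^{-csj},\qquad \sum_{j\ge0}A^j\sqrt\kappa\le Cs^{-1/2}.\tag{4.1}$$

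Let $\psi^g_\nu$ be $\sqrt{x_\nu}$ times the derivative of the log odds at $\nu$ in the field direction $g$. Differentiating (3.1) gives $\psi^g=\sqrt x\,g-A\psi^g$. Hence, for the tree rooted at $v$,
$$\psi^g=\sum_{j\ge0}(-A)^j(\sqrt x\,g),\qquad (\Sigma g)_v=p_v(1-p_v)\Bigl(g_v-\sum_{i\text{ child of }v}\sqrt{x_i}\,\psi^g_i\Bigr).\tag{4.2}$$

**Lemma 4.2.** At slack $s$, the operator norms of $\Sigma$ on $\ell^1$, $\ell^2$ and $\ell^\infty$ are at most $C/s$. Also $\|\Sigma\mathbf1\|_\infty\le Cs^{-1/2}$.

*Proof.* The $\ell^\infty$ bound follows from (4.1) and (4.2). Symmetry of $\Sigma$ gives the other two. For $g=\mathbf1$, pairing consecutive terms gives $\psi^{\mathbf1}=\sum_jA^{2j}(I-A)\sqrt x$. At $\nu$, the function $(I-A)\sqrt x$ equals $\sqrt{x_\nu}(1-\sum_ix_i)=O(\sqrt{\kappa_\nu})$. Now use (4.1). ∎

### 4.2. Responses vary slowly

Let $f(u)$ be the probability that a non-backtracking walk from $u$ repeats a vertex among its positions $\ell,\dots,3\ell$. Define the *roughness* of a function $\phi$ on the vertices of $\widehat G$ by
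$$\mathcal R(\phi)=\frac1{\hat n}\Bigl(\max_{j\le2\ell}\|\phi-(-1)^jP_j\phi\|_1+\|f\phi\|_1\Bigr).$$
This is a seminorm, and $\mathcal R(\phi)\le3\|\phi\|_\infty$. A function of small roughness alternates in sign along typical short walks. It is also small where those walks intersect themselves.

**Lemma 4.3.** At slack $\delta$, every $g$ satisfies $\mathcal R(\Sigma g)\le C\theta^3\|g\|_\infty/\delta$.

*Proof.* Let $\|g'\|_\infty\le1$. Let $e$ be either $g'-(-1)^jP_jg'$ with $j\le2\ell$, or $fg'$. By duality and the symmetry of $\Sigma$ and $P_j$, it suffices to prove $\|\Sigma e\|_\infty\le C\theta^3/\delta$. By (4.2), it suffices to prove the same bound for $\psi^e$.

Put $L=\lceil\theta^6/\delta\rceil$ and
$$\pi=1-A^L1=\sum_{i<L}A^i\kappa,\qquad \omega=\sum_{i<L}(-A)^i(\sqrt x\,e).$$
We claim that
$$|\omega|\le CL(\theta^3+\sqrt\pi).\tag{4.3}$$
Granting this, use $\psi^e=\sum_{q\ge0}(-A)^{qL}\omega$, together with $\sum_qA^{qL}1\le C/(\delta L)$ and $\sum_qA^{qL}\pi=1$. Cauchy–Schwarz gives
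$$|\psi^e|\le CL\Bigl(\frac{\theta^3}{\delta L}+\frac1{\sqrt{\delta L}}\Bigr)\le\frac{C\theta^3}{\delta}.$$

**Comparison with the uniform walk.** Fix $\nu$. Let $\gamma_0,\gamma_1,\dots$ be the non-backtracking walk in $\widehat G$ that starts at the label of $\nu$, having arrived from the label of its parent. Follow this walk down the tree. Let $W_i$ be the product of the factors $DA(\cdot,\cdot)$ along its first $i$ steps, with $W_i=0$ once the walk has left the tree.

For $i\le L$, Lemma 4.1 gives $\mathbb EW_i^2\le1$, while $\mathbb EW_i=(A^i1)_\nu\ge1-\pi_\nu$. So
$$\mathbb E(W_i-1)^2\le2\pi_\nu .$$
In particular, $\gamma_0,\dots,\gamma_L$ repeats a vertex with probability at most $2\pi_\nu$.

In $\omega_\nu$, replacing $\sqrt x$ by $D^{-1/2}$ costs at most $C\sum_{i<L}(A^i\sqrt\kappa)_\nu\le C\sqrt{L\pi_\nu}$. Replacing each $W_i$ by $1$ then gives
$$|\omega_\nu|\le\Bigl|\sum_{i<L}(-1)^i\,\mathbb Ee(\gamma_i)\Bigr|+CL\sqrt{\pi_\nu}.\tag{4.4}$$

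**The two choices of $e$.** Start a fresh non-backtracking walk at $\gamma_i$. It retraces $\gamma$ for some number $q$ of steps, and $\Pr(q\ge\ell)\le2^{-\ell}$. Given $q<i$, its continuation from step $q$ has the law of $\gamma_{i-q},\gamma_{i-q+1},\dots$, by symmetry of the forward edges.

For $i>j$ this gives
$$\mathbb E(P_jg')(\gamma_i)=\sum_{q\le j}c_q\,\mathbb Eg'(\gamma_{i+j-2q}),$$
where $(c_q)$ is a probability vector independent of $i$. Since $i+j-2q$ has the parity of $i+j$, the sum in (4.4) telescopes for the first choice of $e$. What remains is $O(\ell)$.

For $\ell\le i\le L-3\ell$, the same observation gives $\mathbb Ef(\gamma_i)\le2^{-\ell}+2\pi_\nu$. For $e=fg'$, the sum in (4.4) is therefore at most $C\ell+L(2^{-\ell}+2\pi_\nu)$.

Since $\ell\le2\theta^3L$ and $2^{-\ell}\le\theta^3$, both cases give (4.3). ∎

### 4.3. Crossing the threshold

We now compare a slightly supercritical model with a subcritical one, using only subcritical covariance matrices.

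**Lemma 4.4.** Let $(H,\mathbf a)$ satisfy $\lambda_c/2\le a_u\le\lambda_ce^\delta$. Suppose that $a'_u=a_ue^{-2\delta+h_u}$ defines a model of slack $\delta$. Put $\eta=\sqrt\delta+\|h\|_\infty/\delta$. The two vectors of marginals satisfy
$$\|p-p'\|_\infty\le C\eta,\qquad \mathcal R(p-p')\le C\theta\eta .$$

*Proof.* The logarithmic segment from $\mathbf ae^{-2\delta}$ to $\mathbf a'$ has slack $\delta$. Integrating Lemmas 4.2 and 4.3 along it reduces the claim to the case $h=0$.

Run the revealing process of $(H,\mathbf a)$. On $H-N[S_\tau]$, let $p(\tau)$ and $p'(\tau)$ be the marginals at fugacities $\mathbf ae^{-\tau}$ and $\mathbf a'e^{-\tau}$. Let $\Sigma'_\tau$ be the covariance of the second model.

The process $p(\tau)+\mathbf1_{S_\tau}$ is a martingale. Between rings, $p'(\tau)+\mathbf1_{S_\tau}$ has derivative $-\Sigma'_\tau\mathbf1$. By (3.2), it jumps by $(\Sigma'_\tau)_{\cdot w}/p'_w$ at rate $p_w$. Its drift is therefore $\Sigma'_\tau g_\tau$, where $g_\tau(w)=p_w(\tau)/p'_w(\tau)-1$ on the residual graph. With $\Delta=p-p'$, we obtain
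$$\Delta(0)=\mathbb E\Delta(\tau_1)+\mathbb E\int_0^{\tau_1}\Sigma'_\tau g_\tau\,d\tau,\qquad \|g_\tau\|_\infty\le C\|\Delta(\tau)\|_\infty.\tag{4.5}$$

Let $\Omega(\tau)$ be the largest difference between corresponding marginals at $\mathbf ae^{-\tau}$ and $\mathbf a'e^{-\tau}$, over all induced subgraphs of $H$. For $2\delta\le\tau\le\delta/\theta^2$, both models have slack $\tau/2$. The bound on $\Sigma\mathbf1$ then gives $\Omega(\tau)\le C\delta/\sqrt\tau$. For $\tau\le2\delta$, apply (4.5) starting from time $\tau$ to get
$$\Omega(\tau)\le C\sqrt\delta+\frac C\delta\int_\tau^{2\delta}\Omega(\tau')\,d\tau'.$$
Grönwall's inequality gives $\Omega\le C\sqrt\delta$ throughout. This proves the first claim.

Finally, take $\tau_1=\delta/\theta^2$ in (4.5). The first term has supremum norm at most $C\theta\sqrt\delta$. By Lemma 4.3, the second has roughness at most
$$\frac{\delta}{\theta^2}\cdot\frac{C\theta^3}{\delta}\cdot\sqrt\delta=C\theta\sqrt\delta. \qquad\blacksquare$$

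## 5. Blocks and the overlap of observations

### 5.1. One partition for all responses

Let $\mathcal F=\{\phi:\|\phi\|_\infty\le1,\ \mathcal R(\phi)\le\theta\}$, and let $p^0$ be the marginals of $\mu_{G,\lambda_0}$. Given a partition of $V$, write $\bar\phi$ for the function obtained by averaging $\phi$ over each block.

**Lemma 5.1.** In randomized time $\operatorname{poly}(n,\Gamma)$, one can partition $V$ into blocks with sizes in $[b,2b]$ so that, with probability at least $0.99$,
$$\sum_{u\in V}|\phi_u-\bar\phi_u|\le C\varepsilon n\qquad\text{for every }\phi\in\mathcal F\cup\{p^0\}.$$

*Proof.* For $\phi\in\mathcal F$, $j\le2\ell$ and a non-backtracking walk with uniform start,
$$\mathbb E\bigl(\phi(\gamma_0)-(-1)^j\phi(\gamma_j)\bigr)^2=\frac2{\hat n}\langle\phi,\phi-(-1)^jP_j\phi\rangle\le2\theta.\tag{5.1}$$

**A kernel with small entries.** From $u$, take a non-backtracking walk $\gamma_0,\dots,\gamma_{\ell+1}$. Choose $i,j$ independently and uniformly in $\{1,\dots,\ell\}$. At $\gamma_i$, attach a third non-backtracking arm of length $\ell$. Its first edge is uniform among the $d-2$ edges that lead to neither $\gamma_{i-1}$ nor $\gamma_{i+1}$.

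Let $w$ be the vertex at position $j$ on this arm, and put $\chi=(-1)^{i+j}$. The route from $u$ to $w$ is a uniform non-backtracking walk of length $i+j$. So $w$ has law $P(u,\cdot)$, where $P=\ell^{-2}\sum_{i,j}P_{i+j}$ is symmetric.

Call the three-armed figure *clean* if all its vertices are distinct. Let $\operatorname{bad}(u)$ be the probability that it is not clean. Let $K(u,w)\le P(u,w)$ be the probability that it is clean and selects $w$. We claim that
$$K(u,w)\le3/\ell^2.\tag{5.2}$$
Fix a self-avoiding $\gamma$. Each possible initial segment of the third arm, of length $j$ and ending at $w$, contributes at most $\ell^{-2}/((d-2)D^{j-1})$. Its reversal is a non-backtracking path from $w$, stopped on first meeting $\gamma$. A walk from $w$ follows this path with probability $1/(dD^{j-1})$, and these events are disjoint. The total is thus at most $d/((d-2)\ell^2)$, which proves (5.2).

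We also claim that
$$\sum_u\operatorname{bad}(u)|\phi_u|\le C\sqrt\theta\,\hat n\qquad(\phi\in\mathcal F).\tag{5.3}$$
Take $u$ uniform. If the figure is not clean, one of its three leaf-to-leaf paths repeats a vertex. Given $i$, each of these is a uniform non-backtracking path of length at most $2\ell$. Extend one of them backward by $\ell$ random steps, to a vertex $u'$. Then
$$\mathbb E\bigl[|\phi_{u'}|\,\mathbf1\{\text{that path repeats a vertex}\}\bigr]\le\|f\phi\|_1/\hat n\le\theta .$$
Apply (5.1) from $u'$ to the branch point, and again from the branch point to $u$. This gives $\mathbb E\bigl||\phi_{u'}|-|\phi_u|\bigr|\le C\sqrt\theta$. Summing over the three paths proves (5.3).

**A small net.** Let $\widetilde K$ be the signed version of $K$, in which each outcome is weighted by $\chi$. By (5.1) and (5.3), we have $\|\phi-\widetilde K\phi\|_1\le C\sqrt\theta\,\hat n$ on $\mathcal F$. By (5.2), the squared Frobenius norm of $\widetilde K$ is at most $3\hat n/\ell^2$. So at most $3\hat n/(\theta\ell^2)$ of its singular values exceed $\sqrt\theta$.

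Every $\phi\in\mathcal F$ therefore lies within $\ell^1$-distance $C\sqrt\theta\,\hat n$ of one fixed subspace of at most that dimension. A volume bound gives an $\ell^1$-net $\mathcal N\subseteq\mathcal F$ of radius $C\sqrt\theta\,\hat n$ with
$$\log|\mathcal N|\le\frac{3\hat n\log(1/\theta)}{\theta\ell^2}.\tag{5.4}$$

**Random clusters.** Put $B=\lfloor\theta^3\ell^2\rfloor$ and $m_0=\lceil4\hat n\log(1/\theta)/B\rceil$. Choose $m_0$ independent uniform centers in $\widehat G$. From each center run $B$ independent non-backtracking walks, with independent lengths distributed as $i+j$.

Assign each vertex that is the endpoint of some walk to the first such walk. Its *class* records the center of that walk and the parity of its length. The remaining vertices form one more class $U$.

The walks from one center reach $u$ as an endpoint with probability at least
$$\frac1{\hat n}\sum_w\bigl[1-(1-K(u,w))^B\bigr]\ge\frac{B\,(1-\operatorname{bad}(u))}{2\hat n}.$$
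Here we used the symmetry of $P$ and $BK(u,w)\le1$. So a vertex with $\operatorname{bad}(u)\le1/2$ lies in $U$ with probability at most $\theta$. By Markov's inequality and (5.3), with probability at least $0.999$,
$$\sum_{u\in U}|\phi_u|\le C\sqrt\theta\,\hat n\qquad\text{for all }\phi\in\mathcal F.$$

For a fixed $\phi\in\mathcal N$, sum $|\phi(\text{endpoint})-(-1)^{\text{length}}\phi(\text{center})|$ over all walks. This is a sum of $m_0$ independent terms in $[0,2B]$. By (5.1), its mean is at most $m_0B\sqrt{2\theta}$. By Hoeffding's inequality, it exceeds $3m_0B\sqrt\theta$ with probability at most
$$e^{-m_0\theta/2}\le\exp\Bigl\{-\frac{2\hat n\log(1/\theta)}{\theta^2\ell^2}\Bigr\}.$$
Since $\hat n\ge\ell^2$, a union bound using (5.4) covers all of $\mathcal N$ with probability at least $0.999$.

On these events, every $\phi\in\mathcal N$, and hence every $\phi\in\mathcal F$, lies within $\ell^1$-distance $C\sqrt\theta\log(1/\theta)\hat n\le C\varepsilon n$ of a function that is constant on classes.

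**Blocks of nearly equal size.** Restrict the classes to $V$. Estimate $p^0$ within $\theta$ by Lemma 3.1, and refine the classes by placing these estimates in bins of width $\theta$. There are now at most $Cm_0/\theta$ classes.

List $V$ class by class. Cut the list into blocks of size $b$, and add the remainder to the last block. The blocks that meet more than one class contain at most $Cm_0b/\theta\le C\theta\log(1/\theta)n$ vertices in total.

Each $\phi\in\mathcal F\cup\{p^0\}$ is thus within $C\varepsilon n$ of a block-constant function. Passing to block averages at most doubles this distance. ∎

### 5.2. Changing the speed of the clocks

Fix a partition that satisfies the conclusion of Lemma 5.1. A *history* is a sequence of reported vertices, together with their reporting times in $[0,C_1\delta]$. A block is *active* until it has $k$ reports, and it makes no reports afterward.

At time $\tau$, let $S$ be the reported set, and let $\tau_\alpha\le\tau$ be the time for which block $\alpha$ has been active. We also give each block an *internal time* $t_\alpha$. Let $p$ and $p'$ be the marginals of the two models
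$$\bigl(G-N[S],\ \lambda e^{-\tau_\alpha}\bigr)\qquad\text{and}\qquad\bigl(G-N[S],\ \lambda_0e^{-t_\alpha}\bigr).$$
Internal times start at zero and stop when their block becomes inactive. While the block is active, they obey
$$\frac{dt_\alpha}{d\tau}=v_\alpha:=\frac{\sum_{u\in V_\alpha}p_u}{\sum_{u\in V_\alpha}p'_u},$$
with $v_\alpha=1$ if both sums vanish. This differential equation is smooth between reports, so the history determines $t$. Since $c\le v_\alpha\le C$, all times are $O(\delta)$ and both models remain in the range of Section 3.

We define two laws on histories. In both, the vertices of $X$ carry independent exponential clocks.

- Under $\mathbb P$, draw $X\sim\mu_{G,\lambda}$. Report a vertex of $X$ in an active block when $\tau$ reaches its clock value.
- Under $\mathbb P'$, draw $X\sim\mu_{G,\lambda_0}$. Report a vertex of $X$ in an active block $\alpha$ when $t_\alpha$ reaches its clock value.

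The past reveals only the reported clock values, and that the other clocks exceed the times elapsed in their blocks. So a vertex $u$ in an active block is reported at rate $p_u$ under $\mathbb P$, and at rate $v_\alpha p'_u$ under $\mathbb P'$. The total rate in each block is the same under both laws.

Suppose all blocks become inactive. Under $\mathbb P$, the final pair $(S,(\tau_\alpha))$ is then the pair $(S,T)$ of Section 2.1 at fugacity $\lambda$. Under $\mathbb P'$, the final pair $(S,(t_\alpha))$ is that pair at fugacity $\lambda_0$.

**Lemma 5.2.** Along every history, $\max_\alpha|\tau_\alpha-t_\alpha|\le C\delta^{3/2}$. Moreover,
$$\mathbb E_{\mathbb P'}\bigl[(d\mathbb P/d\mathbb P')^2\bigr]\le e^{C\varepsilon r}.$$

*Proof.* Apply Lemma 4.4 with $h=(\tau_\alpha-t_\alpha)_\alpha$. It gives $|v_\alpha-1|\le C(\sqrt\delta+\|h\|_\infty/\delta)$. Grönwall's inequality on $[0,C_1\delta]$ gives $\|h\|_\infty\le C\delta^{3/2}$. A second application of Lemma 4.4 shows that $\Delta=p-p'$ satisfies
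$$\Delta/(C\sqrt\delta)\in\mathcal F\qquad\text{at all times.}\tag{5.5}$$

We also need the estimate
$$\|p'-p^0\|_1\le C\delta^{1/3}n\le\varepsilon n.\tag{5.6}$$
To prove it, multiply the fugacities of both models by $e^{-s}$, where $s=\delta^{2/3}$. By Lemma 4.2, this moves each marginal by at most $C\sqrt s$. At slack $s$, the field $t$ moves each marginal by at most $C\delta/s$. By (3.2), deleting the closed neighborhood of one reported vertex moves the marginals by at most $C/s$ in $\ell^1$. There are at most $km\le17\delta n$ reports, so (5.6) follows.

Now consider the sum over active blocks and their residual vertices
$$\mathcal D=\sum_\alpha\sum_{u\in V_\alpha}\frac{(p_u-v_\alpha p'_u)^2}{v_\alpha p'_u}=\sum_\alpha\frac1{v_\alpha}\sum_{u\in V_\alpha}p'_u\Bigl(\frac{\Delta_u}{p'_u}-(v_\alpha-1)\Bigr)^2.$$
The number $v_\alpha-1$ is the $p'$-weighted mean of $\Delta_u/p'_u$ in the block. Replacing it by the block constant $\bar\Delta/\bar p^0$ can only increase the sum. Both ratios are $O(\sqrt\delta)$, and
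$$\Bigl|\frac{\Delta_u}{p'_u}-\frac{\bar\Delta_u}{\bar p^0_u}\Bigr|\le C|\Delta_u-\bar\Delta_u|+C\sqrt\delta\,|p'_u-\bar p^0_u|.$$
Lemma 5.1, (5.5) and (5.6) give the deterministic bound $\mathcal D\le C\varepsilon\delta n$.

The likelihood ratio of two jump processes is the product of the rate ratios at the jumps, times the exponential of minus the integrated difference of the total rates. Squaring this formula shows that
$$(d\mathbb P/d\mathbb P')^2\exp\Bigl(-\int_0^{C_1\delta}\mathcal D\,d\tau\Bigr)$$
is the likelihood ratio, relative to $\mathbb P'$, of the process with rates $p_u^2/(v_\alpha p'_u)$. Its expectation under $\mathbb P'$ is one. Since $\int\mathcal D\,d\tau\le C\varepsilon\delta^2n$, the lemma follows. ∎

### 5.3. Proof of the overlap bound

**Lemma 5.3.** There is $C_1=C_1(d)$ such that, at fugacity $\lambda$,
$$\Pr\bigl(T\in[4\delta,C_1\delta]^m\bigr)\ge e^{-\varepsilon r}.$$

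*Proof.* Haxell's theorem [Hax] states that if a graph of maximum degree at most $d$ is partitioned into sets of size at least $2d$, then some independent set meets every part. Split each block into $\lfloor b/(2d)\rfloor$ such parts. We obtain an independent set $I$ with at least $cb$ vertices in each block.

Given the states of any other vertices of $I$, a vertex of $I$ is occupied with probability at least $c$. So $X\cap I$ dominates a product measure. By Chernoff's bound, there is $c_0>0$ such that every block has at least $c_0b$ occupied vertices, with probability at least $(1-e^{-cb})^m$.

Given such an $X$, the blocks ring independently. The expected number of rings in a block by time $4\delta$ is at most $8\delta b\le k/2$. By time $C_1\delta$ it is at least $2k$, if $C_1$ is large. Each $T_\alpha$ therefore lies in the required interval with probability at least $1-2e^{-ck}$.

The total probability is at least $\exp(-Cme^{-ck})$. This exceeds $e^{-\varepsilon r}$, because $m\le Mr$ and $k\ge\theta^{23}\Gamma$. ∎

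*Proof of Proposition 2.1.* Use the partition of Lemma 5.1, and adjoin an independent shifted grid to both $\mathbb P$ and $\mathbb P'$. Let $\mathcal E$ be the event that all blocks become inactive during $[4\delta,C_1\delta]$, and that the final vectors $(\tau_\alpha)$ and $(t_\alpha)$ lie in the same cube $Q$. Lemmas 5.2 and 5.3 give
$$q:=\mathbb P(\mathcal E)\ge e^{-\varepsilon r}(1-C/M)^m\ge e^{-C\varepsilon r}.$$
On $\mathcal E$, the pair $O=(S,Q)$ is regular. It is the observation at $\lambda$ under $\mathbb P$, and the observation at $\lambda_0$ under $\mathbb P'$.

Because $\rho$ is a likelihood ratio, the observation at $\lambda$ has $\rho<q/2$ with probability at most $q/2$. Hence $\mathcal E'=\mathcal E\cap\{\rho(O)\ge q/2\}$ satisfies $\mathbb P(\mathcal E')\ge q/2$. Cauchy–Schwarz and Lemma 5.2 give
$$\mathbb P'(\mathcal E')\ge(q/2)^2e^{-C\varepsilon r}.$$
Since $\varepsilon r\ge1$, this proves the proposition. ∎

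## 6. Small circuits for the block integral

Fix a model $(H,\mathbf a)$ with $2\lambda_c/3\le a_u\le\lambda_ce^{-2\delta}$. For $\|y\|_\infty\le M$, let $p(y)$ be its marginals after each $a_u$ is multiplied by $\exp(\delta^{3/2}y_u)$. The perturbed model has slack $\delta$. The quantities $x$, $A$ and $\kappa$ always refer to the unperturbed tree. The notation $O_M$ hides a factor $M^C$.

### 6.1. A normal form for the tree recursion

The perturbation moves log odds by about $\sqrt\delta$, and the killed walk lives for about $1/\delta$ steps. The quadratic terms of the recursion could therefore accumulate to order one. We show that their main part cancels.

Define
$$q_2(x)=\frac{1-x}{2\sqrt x},\qquad q_3(x)=\frac{(1-x)(1-2x)}{6x},\qquad q=q_2(1/D),$$
$$\beta_\nu=\frac{q_2(x_\nu)-q}{\sqrt\delta},\qquad \zeta=q_3(1/D)-q^2.$$
By Lemma 4.1 and (4.1),
$$\delta\sum_{j\ge0}A^j(1+|\beta|)^2\le C.\tag{6.1}$$

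**Lemma 6.1.** Multiply the fugacity at each node $\nu$ by $\exp(\delta^{3/2}y_\nu)$, where $|y_\nu|\le M$. Let $z_\nu$ be the change in its log odds, and put $\varphi_\nu=\sqrt{x_\nu/\delta}\,z_\nu$. At nonroot nodes, $|\varphi|\le C_2M$ for a constant $C_2$, and
$$\varphi=\delta\sum_{j\ge0}(-A)^jF(\varphi)+O_M(\sqrt\delta),\qquad F_\nu(\varphi_\nu)=\sqrt{x_\nu}\,y_\nu+\beta_\nu\varphi_\nu^2+\zeta\varphi_\nu^3.$$

*Proof.* Integrating (4.2) along the perturbation gives $|z|\le CM\sqrt\delta$. Put $\psi=\sqrt x\,z$ and $g=\delta^{3/2}\sqrt x\,y$. Recursion (3.1) reads
$$z_\nu=\delta^{3/2}y_\nu-\sum_i\log\bigl(1+x_i(e^{z_i}-1)\bigr).$$
Expand to third order and multiply by $\sqrt{x_\nu}$:
$$\psi=g-A\bigl(\psi+q_2(x)\psi^2+q_3(x)\psi^3\bigr)+O_M(\delta^2).\tag{6.2}$$
By Lemma 4.1, the coefficients at the children of $\nu$ are within $C\sqrt{\kappa_\nu}$ of their values at $1/D$. Since $\kappa\ge c\delta$, both $\delta^2$ and $\sqrt\kappa\,\delta^{3/2}$ are $O(\kappa\delta)$. In particular,
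$$A\psi=-\psi-qA(\psi^2)+O_M(\sqrt\kappa\,\delta).\tag{6.3}$$

Define $Y_\nu=\sum_iA(\nu,i)(\psi_i+\psi_\nu)^2\ge0$. Expanding the square and using (6.3) gives
$$Y=A(\psi^2)+2\psi A\psi+(1-\kappa)\psi^2=(1-2q\psi)A(\psi^2)-\psi^2+O_M(\kappa\delta).$$
Hence
$$A(\psi^2)=\psi^2+2q\psi^3+Y+O_M(\sqrt\delta\,Y+\kappa\delta).\tag{6.4}$$

Next, expand $\psi_i^3$ around $-\psi_\nu$. The linear term is controlled by $A\psi+(1-\kappa)\psi=O_M(\delta+\kappa\sqrt\delta)$, and the remainder by $Y$. This gives
$$A(\psi^3)=-\psi^3+O_M(\sqrt\delta\,Y+\kappa\delta).\tag{6.5}$$

For $U=\psi^2+q\psi^3$, the last two estimates give $AU-U=Y+O_M(\sqrt\delta\,Y+\kappa\delta)$. Since $\delta\le1/\Gamma$, it follows that $Y\le2(AU-U)+O_M(\kappa\delta)$. Apply $\sum_jA^j$ and telescope:
$$\sum_{j\ge0}A^j(Y+\kappa\delta)=O_M(\delta).\tag{6.6}$$

Finally, (6.2), (6.4) and (6.5) combine to give
$$(I+A)\bigl[\psi+(q_2(x)-q/2)\psi^2\bigr]=g+(q_2(x)-q)\psi^2+\zeta\psi^3+O_M(Y+\kappa\delta).$$
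Apply $\sum_j(-A)^j$, use (6.6) and $\psi^2=O_M(\delta)$, and divide by $\sqrt\delta$. ∎

### 6.2. Estimating a response with few queries

**Lemma 6.2.** Given $v\in H$, one can sample in time $\operatorname{poly}(n,\Gamma)$ a Boolean circuit $\Phi$ of size at most $\exp(M^C)$ with the following properties. It reads binary digits of $y$ and outputs a number of absolute value at most $CM$. For every fixed $y\in[-M,M]^V$,
$$\mathbb E\bigl|\Phi(y)-\delta^{-1/2}(p_v(y)-p_v(0))\bigr|\le M^{-2}.$$

*Proof.* Use the tree rooted at $v$. A first-order expansion at the root gives
$$\delta^{-1/2}(p_v(y)-p_v(0))=-p_v(1-p_v)\sum_{i\text{ child of }v}\sqrt{x_i}\,\varphi_i+O_M(\sqrt\delta).\tag{6.7}$$
Put $L=\lceil M/\delta\rceil$, and set $y_\nu=0$ at all nodes of depth $|\nu|>L$. By (4.1) and (4.2), this changes each $\varphi_i$ in (6.7) by at most $CMe^{-cM}$. From now on $\varphi$ refers to this truncated field, so it vanishes at depths greater than $L$.

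**The estimator.** Put $J=\lceil e^{M^7}\rceil$ and $\hat\varphi^{(0)}=0$. To form $\hat\varphi^{(i+1)}_\nu$, perform $J$ independent trials. In each trial, choose $j$ uniformly in $\{0,\dots,L-1\}$ and run the killed walk from $\nu$ for $j$ steps. If it is alive at a node $\nu'$ of depth at most $L$, the trial has value
$$\delta L(-1)^jF_{\nu'}\bigl(\hat\varphi^{(i)}_{\nu'}\bigr),$$
using a fresh copy of $\hat\varphi^{(i)}_{\nu'}$. Otherwise its value is zero. Average the trials, and clip the result to $[-C_2M,C_2M]$. None of the random choices depends on $y$.

**Its error.** Let $e_i(\nu)=\mathbb E|\hat\varphi^{(i)}_\nu-\varphi_\nu|$ for $|\nu|\le L$, and let $e_i=0$ at greater depths. On the clipping interval, $F_\nu$ has Lipschitz constant at most $CM^2(1+|\beta_\nu|)$. By (6.1), a trial evaluated at the true $\varphi$ has second moment $O_M(1)$. Lemma 6.1 therefore gives
$$e_{i+1}\le CM^2\delta\sum_{j\ge0}A^j\bigl[(1+|\beta|)e_i\bigr]+O_M(J^{-1/2}+\sqrt\delta).$$

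Use the norm $\|e\|=\sup_\nu e(\nu)\exp\{-M^5\delta(L-|\nu|)\}$. By Cauchy–Schwarz and (6.1), the linear operator on the right has norm at most
$$CM^2\Bigl(\delta\sum_{j\ge0}e^{-2M^5\delta j}\Bigr)^{1/2}\le CM^{-1/2}\le\tfrac12 .$$
After $i=\lceil M^7\rceil$ rounds, the error at each node is at most
$$e^{2M^6}\,O_M\bigl(2^{-i}+J^{-1/2}+\sqrt\delta\bigr)\le M^{-3}.$$
Substituting the estimates in (6.7) gives an arithmetic formula with at most $e^{M^{15}}$ gates and expected error $O(M^{-3})$.

**Precision.** Count the coefficient of a trial with value zero as zero. By (6.1), the coefficient $\beta_{\nu'}$ of each trial then has second moment at most $C$. Except with probability $Ce^{-M^{15}}$, all coefficients in the formula have absolute value at most $e^{M^{15}}$. In the exceptional case, output the zero circuit.

Otherwise the formula has $O(M^7)$ levels, each followed by clipping. It is therefore $\exp(M^C)$-Lipschitz in its inputs and coefficients. Arithmetic with $M^C$ bits turns it into a Boolean circuit of size $\exp(M^C)$.

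Sampling the formula visits at most $\exp(M^C)/\delta$ nodes. Each value $x_\nu$ needed there is a marginal of a model covered by Lemma 3.1. Estimate it to accuracy $\delta\exp(-M^{C'})$, for a sufficiently large $C'$, and take medians so that all estimates succeed with probability at least $1-M^{-4}$. The walks can then be coupled to the exact walks except with probability $O(M^{-4})$, and the coefficient errors move the output by at most $M^{-3}$. The total expected error is at most $M^{-2}$. ∎

### 6.3. From the integral to a formula

*Proof of Proposition 2.2.* Let $t^0$ be the center of $Q$. Write $t=t^0-\delta^{3/2}y$ with $y\in[-M/2,M/2]^m$. Regularity gives $3\delta\le t^0_\alpha\le(C_1+1)\delta$. So the model $(H,\mathbf a)=(G-N[S],ae^{-t^0})$ satisfies the assumptions of this section. We have
$$\log Z_H(ae^{-t})=\log Z_H(\mathbf a)+\delta^{3/2}\sum_uy_up_u(0)+\Psi(y),$$
where
$$\Psi(y)=r\;\mathbb E_{u,\vartheta}\Bigl[y_u\,\delta^{-1/2}\bigl(p_u(\vartheta y)-p_u(0)\bigr)\Bigr].\tag{6.8}$$
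Here $u$ is uniform in $V$ and $\vartheta$ is uniform in $[0,1]$.

Lemma 3.1 gives the constant and linear terms with total error $O(1)$, uniformly in $y$. Up to this error and a known factor, $I_a(O)$ is the integral of $e^{\Psi(y)}$ against a product of explicit functions of one variable.

**Discretization.** Lemma 4.2 gives $|\partial_\alpha\Psi|\le CM\delta^2|V_\alpha|$. Cut each coordinate range into equal intervals, whose number is a power of two between $M^3$ and $2M^3$. Moving $y$ to the midpoints changes $\Psi$ by at most $Cr/M$.

Integrate the one-variable factors over these intervals, and normalize them. It remains to estimate
$$\sum_{y\in\text{grid}}e^{\Psi(y)}\prod_\alpha\omega_\alpha(y_\alpha),\qquad\text{where }\max\omega_\alpha=1.$$

Changing one coordinate changes $\Psi$ by at most $CM^2$. Replacing one $\omega_\alpha$ by $\omega_\alpha+e^{-M^3}$ therefore multiplies the sum by at most $1+2M^3e^{CM^2-M^3}$. Do this for all $m\le Mr$ coordinates. The logarithm of the sum changes by at most $\varepsilon r$, and now $|\log\omega_\alpha|\le M^3$.

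**Subsampling.** Put $n_1=\lceil M^8r\rceil$. Draw $n_1$ independent triples $(u,\vartheta,\Phi)$, where $\Phi$ comes from Lemma 6.2 at $u$, and $\Phi=0$ if $u\notin H$. Define
$$\widehat\Psi(y)=\frac r{n_1}\sum_{(u,\vartheta,\Phi)}y_u\,\Phi(\vartheta y).$$
By (6.8), we have $|\mathbb E\widehat\Psi(y)-\Psi(y)|\le r/M$. Each summand has absolute value at most $CM^2$. By Hoeffding's inequality, for each fixed $y$,
$$\Pr\bigl(|\widehat\Psi(y)-\Psi(y)|>2r/M\bigr)\le2e^{-cM^2r}.$$
The grid has at most $(2M^3)^{Mr}$ points. With probability at least $0.99$, the bound $2r/M$ holds at all of them.

**The oracle queries.** The function $\widehat\Psi(y)+\sum_\alpha\log\omega_\alpha(y_\alpha)$ is a sum of $n_1+m$ terms. Round each term to a multiple of $M^{-10}$, with total error at most $\varepsilon r$. In these units, each term is an integer of $O(\log M)$ bits. It is computed from the grid indices by a circuit of size $\exp(M^C)$.

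A balanced tree of adders sums these integers with $O((n_1+m)\log M)$ gates. Indeed, the number of adders halves at each level, while their width grows by one bit.

For each possible value of the sum, the Tseitin encoding gives a 3-CNF formula whose satisfying assignments correspond bijectively to the grid points with that value. Its size is at most $\exp(M^C)\,r\le\Gamma r$. There are $\operatorname{poly}(n,\Gamma)$ possible values. Their counts determine the rounded sum, and hence $\log I_a(O)$ within $C\varepsilon r$. ∎

## 7. Further questions

**A power-saving converse.** The block integral has only $r\operatorname{poly}(1/\varepsilon)$ variables. The exponential size of $K_\varepsilon$ comes from the nested estimator of Lemma 6.2. Can $K_\varepsilon$ be made polynomial in $1/\varepsilon$? A power saving for #3SAT would then give a power saving in $n\delta^2$.

**Growing degree.** The Glauber bound of [JLY] depends on $n\delta^2/d$, uniformly in $d$. Is there a reduction to formulas of size $O_\varepsilon(1+n\delta^2/d)$ with constants independent of $d$?

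**Other spin systems.** The proof uses a critical tree recursion, together with a revealing process that moves the model into the subcritical regime. Does it extend to all antiferromagnetic two-spin systems near uniqueness?

## Appendix A. Standard algorithmic tools

### A.1. Subcritical computations

*Proof of Lemma 3.1.* Let $F$ be a function of $X$, and run the revealing process. The conditional mean of $F$ jumps by $\operatorname{Cov}_\tau(F,X_w)/p_w$ at rate $p_w$. By Lemma 4.2,
$$\frac{d}{d\tau}\mathbb E\operatorname{Var}_\tau F=-\mathbb E\sum_w\frac{\operatorname{Cov}_\tau(F,X_w)^2}{p_w}\ge-\frac{C}{\min\{1,\delta+\tau\}}\,\mathbb E\operatorname{Var}_\tau F$$
for $\tau\le\tau_0:=\log(2d\lambda_c)$. Hence $\operatorname{Var}F\le C\delta^{-C}\,\mathbb E\operatorname{Var}_{\tau_0}F$.

At time $\tau_0$ the fugacities lie in $[1/(4d),1/(2d)]$. Path coupling [LP, Chapters 13–14] then gives
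$$\operatorname{Var}_{\tau_0}F\le2\sum_u\mathbb E_{\tau_0}\operatorname{Var}_{\tau_0}(F\mid X_{-u}).$$
Conditioning on the revealed set only reduces expected conditional variances. It follows that
$$\operatorname{Var}F\le C\delta^{-C}\sum_u\mathbb E\operatorname{Var}(F\mid X_{-u}).$$
So Glauber dynamics has spectral gap at least $c\delta^C/n$. Every state has probability at least $e^{-Cn}$, which gives the sampling bound.

Samples give estimates of the marginals. Deleting vertices one at a time, using $Z_{H-u}/Z_H=1-p_u$, gives the partition function. ∎

### A.2. Boosting a coarse estimate

*Proof of Lemma 2.3.* Order the vertices. Consider the depth-$n$ tree of feasible assignments to initial segments of this order. Let $W(\sigma)$ be the total weight of the independent sets that extend $\sigma$. It equals a power of $\lambda$ times the partition function of an induced subgraph.

Give the edge from $\sigma$ to its parent a conductance $\widehat W(\sigma)\in[W(\sigma)/K,\,KW(\sigma)]$, with $\widehat W=W$ at the leaves. Run the lazy random walk on this network. Its stationary law, conditioned on being at a leaf, is $\mu_{G,\lambda}$. The leaves together have stationary mass at least $1/(2nK)$, and the root has mass at least $1/(2nK^2)$.

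The weighted degrees in the subtree of $\sigma$ sum to at most $2nK^2\widehat W(\sigma)$. A set that avoids the root is covered by the subtrees of its topmost nodes, and the parent edges of those nodes leave the set. The bottleneck ratio is therefore at least $1/(4nK^2)$. By Cheeger's inequality [LP, Chapter 13], the walk from the root mixes in $\operatorname{poly}(n,K,\log(1/\xi))$ steps. Repeat the walk polynomially many times, and return the first final state that is a leaf.

Compute each $\widehat W(\sigma)$ when it is first needed, as a median of independent calls, and store it. With logarithmically many calls per median, all values used are valid except with probability $\xi/2$. On that event, the run agrees with an ideal run in which invalid estimates are replaced by exact values. This gives the sampler, for $G$ and for its induced subgraphs. Counting follows by the self-reduction of [JVV]. ∎
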